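\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{LEMMA}{Lemma}[section]
\newtheorem{THEOREM}{Theorem}[section]
\newtheorem{PROBLEM}{Problem}[section]
\newtheorem{COROLLARY}{Corollary}[THEOREM]
\theoremstyle{definition}
\newtheorem{DEFINITION}{Definition}[section]
\newtheorem{HYPOTHESIS}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{OBSERVATION}{Observation}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FA}{\mathscr{A}}
\newcommand{\FE}{\mathscr{E}}
\newcommand{\FV}{\mathscr{V}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\CR}{CR}

\begin{document}

\title{Barankin Locally Best Unbiased Estimates\\ Cannot Be Combined}
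\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barankin theorem, scalar or vector, decides whether there is an unbiased estimator with finite covariance at one given parameter value. It is shown that no local-to-global version of this theorem holds. For each $k$, an analytic signal in planar Gaussian noise is obtained for which the Cram\'er-Rao bound is nearly attained simultaneously at any $k$ prescribed parameter values, while no unbiased estimator has finite variance at $k+1$ values. More generally, a necessary and sufficient condition is given for a family of finite sets to be the family on which finite covariance can be achieved. One fixed Gaussian model produces every possible family. Each family is also produced by a discrete model, for all sample sizes at once.
\end{abstract}

\section{Introduction}

The subject of this paper is the unbiased estimation of a function $g(\theta)$ of a deterministic parameter, when finite variance is required at more than one parameter value. For a single reference value, Barankin, \cite{BARANKIN}, found the exact existence condition and the minimal variance, see also \cite{STEIN}. Cernuschi-Fr\'{\i}as, \cite{CF}, extended this to vector functions: the solutions for all the linear combinations of the components fit together into one estimator with minimal covariance matrix. In practice any index may be the true one, a situation noted in Observation 2.1 of \cite{CF}, so the next step would be to fit together the solutions for different reference values. It is well known that \emph{optimality} may be lost in this step, see e.g.\ \cite{JBHE}. The question here is whether \emph{existence} survives.

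It does not. Let the observation be $(\theta,\sin(\theta^2/2))$ plus standard Gaussian noise, with $0\le\theta\le1$, and let $g(\theta)=\sin(\theta^2/2)/\theta$ be the ratio of the two means. The Barankin bound is a bounded function of $\theta$, yet every unbiased estimator has finite variance for at most one $\theta$. Nor does it help to strengthen Barankin's condition so that it handles $k$ reference values together. The Main Theorem determines all the families of finite sets on which finite covariance can be achieved in a regular model. The only restrictions are closure under subsets and a countable closedness condition.

The closest earlier results are those of Le Cam, \cite{LECAM}, who extends Barankin's formulation to the minimax variance, and of Jung, Schmutzhard and Hlawatsch, \cite{JSH}, who prove that the Barankin bound is lower semicontinuous in the reference value. The necessary condition below is a version of this semicontinuity for several points. The new part is its sufficiency. We know of no earlier example of the failure described above, even for two reference values. Two tools are borrowed: the Fock space uniqueness set of Ascensi, Lyubarskii and Seip, \cite{ALS}, and the conformal Skorokhod embedding of Gross, \cite{GROSS}. For an earlier genericity theorem in unbiased estimation see Mattner, \cite{MATTNER}.

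Section \ref{sec:FORM} formalizes the problem and gives the necessary condition. Section \ref{sec:FAS} translates the Gaussian problem into one about entire functions, and Section \ref{sec:EX} treats the example above. Section \ref{sec:LB} contains the basic lower bound. Section \ref{sec:MAIN} constructs the Gaussian and the discrete problems and collects the results in the Main Theorem. Three lemmas of complex analysis are proved in the Appendix.

\section{Formalization of the simultaneous estimation problem}\label{sec:FORM}

\subsection{Setup and basic hypothesis}

Let $\Theta=[0,1]$, and let the observation have law $\PP_\theta$, $\theta\in\Theta$, with expectation $\EE_\theta$. An estimator $\psi$ is unbiased for $g:\Theta\to\R^d$ if it is $\PP_\theta$-integrable and $\EE_\theta\psi=g(\theta)$ for all $\theta\in\Theta$. All the models below satisfy the following hypothesis, which contains Barankin's postulate at every reference value.

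\begin{HYPOTHESIS}[Regular model]
The measures $\PP_\theta$ are distinct, mutually absolutely continuous, and continuous in $\theta$ in total variation. For every $1\le q<\infty$,
\[
\sup_{\theta,a\in\Theta}\EE_a\bigl[(d\PP_\theta/d\PP_a)^q\bigr]<\infty .
\]
\end{HYPOTHESIS}

\begin{OBSERVATION}\label{obs:SUM}
By H\"older's inequality, for $1\le q<2$ there is a constant $C_q$ with
\begin{equation}\label{eq:HOLDER}
\|\psi\|_{L_q(\PP_\theta)}\le C_q\|\psi\|_{L_2(\PP_a)}\qquad\forall\,\theta,a\in\Theta .
\end{equation}
So finite variance at one point gives bounded moments of every order below two at all points. Also, let $\psi_m$ be unbiased for $h_m$, with $\sum_m\|\psi_m\|_{L_2(\PP_a)}<\infty$. Then $\sum_m\psi_m$ converges almost everywhere, in $L_2(\PP_a)$, and in each $L_1(\PP_\theta)$. Hence it is unbiased for $\sum_m h_m$.
\end{OBSERVATION}

\subsection{The Main Problem}

\begin{DEFINITION}
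For a non-empty $A\subseteq\Theta$ define the \emph{cost}
\[
c(g,A)=\inf\Bigl\{\sup_{a\in A}\bigl(\EE_a|\psi|^2\bigr)^{1/2}:\ \psi\text{ unbiased for }g\Bigr\},
\]
with $\inf\emptyset=\infty$. The \emph{pattern} of $g$ is the family of the non-empty finite sets $A$ with $c(g,A)<\infty$. For $t\in\Theta^k$ write $[t]=\{t_1,\dots,t_k\}$.
\end{DEFINITION}

The cost is increasing in $A$, and subadditive and absolutely homogeneous in $g$. The Main Theorem of \cite{CF} identifies the singletons in the pattern: $\{a\}$ belongs to it if and only if the Barankin matrices at $a$ are bounded. For scalar $g$ the Barankin bound is $B(a)=c(g,\{a\})^2-g(a)^2$. The Cram\'er-Rao bound is $\CR(a)=g'(a)^2/I(a)$, where $I$ is the Fisher information of the whole observation.

\begin{PROBLEM}[Main Problem]
Find all the families that are patterns in regular models. In particular, is there a $k$ such that a pattern containing all the sets with at most $k$ points must contain a set with $k+1$ points?
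\end{PROBLEM}

The answer is Theorem \ref{theo:MAIN}.

\subsection{A necessary condition}

\begin{DEFINITION}
A family $\FA$ of non-empty finite subsets of $\Theta$ is \emph{hereditary} if it contains the non-empty subsets of its members. It is \emph{closed} if $\{t\in\Theta^k:[t]\in\FA\}$ is closed for each $k$. It is \emph{admissible} if it is the union of an increasing sequence of closed hereditary families.
\end{DEFINITION}

\begin{LEMMA}\label{lemma:NEC}
In a regular model every pattern is admissible.
\end{LEMMA}
\begin{proof}
The families $\FA_n=\{A\text{ finite}:c(g,A)\le n\}$ are hereditary and increase to the pattern. Let $t^m\to t$ in $\Theta^k$ with $[t^m]\in\FA_n$, and let $L>n$. Take unbiased estimators $\psi_m$ with second moment at most $L^2$ on $[t^m]$. Put $p_\theta=d\PP_\theta/d\PP_0$. Passing to a subsequence, $p_{t_i^m}\to p_{t_i}$ almost everywhere for each $i$.

By (\ref{eq:HOLDER}) the $\psi_m$ are bounded in every $L_{3/2}(\PP_\theta)$. Weak compactness in $L_{3/2}(\PP_0)$ and Mazur's lemma give convex combinations $\tilde\psi_m$ of $\psi_m,\psi_{m+1},\dots$ that converge almost everywhere to some $\psi$. They are uniformly integrable under each $\PP_\theta$, so $\psi$ is unbiased. By convexity,
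$\int|\tilde\psi_m|^2\inf_{l\ge m}p_{t_i^l}\,d\PP_0\le L^2$,
and Fatou's lemma gives $\EE_{t_i}|\psi|^2\le L^2$. Hence $[t]\in\FA_n$.
\end{proof}

\subsection{Reduction to cubes}

\begin{DEFINITION}
Given $k\ge1$, rational $b_1,\dots,b_k\in\Theta$, and a rational radius $0<\rho\le1/4$, define
\[
I_j=\{\theta\in\Theta:|\theta-b_j|<\rho\},\quad
J_j=\{\theta\in\Theta:|\theta-b_j|\le\tfrac{\rho}{2k}\},\quad
K_j=\Theta\setminus I_j .
\]
Call $\CI=\prod_jI_j$ a \emph{cube} and $\CJ=\prod_jJ_j$ its \emph{core}. A set $A\subseteq\Theta$ \emph{enters} the cube if $A^k$ meets $\CI$, and enters the core if $A^k$ meets $\CJ$.
\end{DEFINITION}

There are countably many cubes. The sets $K_j$ are compact and non-empty. If $A$ does not enter $\CI$, then $A\subseteq K_j$ for some $j$. Sequences of cubes may be finite or empty, and may have repetitions.

\begin{LEMMA}\label{lemma:COVER}
\begin{enumerate}
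\item If $\FA$ is admissible, there is a sequence of cubes such that each $A\in\FA$ enters finitely many cubes, and each other non-empty finite set enters infinitely many cores. If $\FA$ is closed and hereditary, the sequence may be chosen so that the members of $\FA$ enter no cube.
\item There is a sequence of cubes such that singletons enter no cube, finite sets enter finitely many cubes, and infinite sets enter infinitely many cores.
\end{enumerate}
\end{LEMMA}
\begin{proof}
Let $O\subseteq\Theta^k$ be relatively open. Let $d(t)$ be the minimum of $1$ and the distance from $t$ to $\Theta^k\setminus O$ in the maximum norm. For each $l\ge1$ cover the compact set $\{2^{-l}\le d\le2^{1-l}\}$ by finitely many cores that meet it and belong to cubes of radius $2^{-l-2}$. On these cubes $2^{-l-1}\le d\le2^{2-l}$. So the cubes lie in $O$, each point belongs to finitely many of them, and the cores cover $O$.

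1) Let the closed hereditary families $\FA_n$ increase to $\FA$, with $\FA_n=\FA$ if $\FA$ is closed. Apply the construction to each $O_n=\{t\in\Theta^n:[t]\notin\FA_n\}$, and list all the cubes obtained. If $A\in\FA_{n_0}$, the finite set $A^n$ misses $O_n$ for $n\ge n_0$, so $A$ enters finitely many cubes, and none if $n_0=1$. If $A\notin\FA$, then $A^n$ meets $O_n$ for every $n\ge|A|$.

2) Use $O=\{t\in\Theta^2:t_1\ne t_2\}$. An infinite set has distinct points arbitrarily close to each other, while finitely many cores stay at a positive distance from the diagonal.
\end{proof}

It remains to construct problems with the following property.

\begin{DEFINITION}\label{def:FOLLOW}
A model with a scalar function $g$ \emph{follows} a sequence of cubes \emph{with accuracy} $\epsilon$ if, for every non-empty $A\subseteq\Theta$:
\begin{enumerate}
\item[(a)] $c(g,A)<\infty$ if $A$ enters finitely many cubes;
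\item[(b)] $c(g,A)=\infty$ if $A$ enters infinitely many cores;
\item[(c)] if $A$ enters no cube, some unbiased estimator has variance at most $(1+\epsilon)\CR(a)$ at every $a\in A$.
\end{enumerate}
\end{DEFINITION}

\section{Functional analysis setup for Gaussian noise}\label{sec:FAS}

For an entire function $G$ on $\CC^d$, $d=1,2$, put $G^*(Z)=\overline{G(\bar Z)}$, and call $G$ real if $G=G^*$. For $\mu\in\R^d$ define, with $dZ$ the Lebesgue measure,
\[
\|G\|_\mu^2=\pi^{-d}\int_{\CC^d}|G(Z)|^2e^{-|Z-\mu|^2}\,dZ .
\]
Then $\|G^*\|_\mu=\|G\|_\mu$. The following facts are standard, \cite{BARGMANN}. The entire functions of finite norm form a Hilbert space. The monomials $(Z-\mu)^\nu$ are an orthogonal basis, with squared norms $\nu!$, and
\begin{equation}\label{eq:POINT}
|G(Z)|\le\|G\|_\mu\,e^{|Z-\mu|^2/2}.
\end{equation}
If $\psi\in L_2(\mathcal N(\mu,I))$, its mean under $\mathcal N(\mu',I)$ is an entire function $G$ of $\mu'$. The map $\psi\mapsto G$ sends the Hermite polynomial $He_\nu(x-\mu)$ to $(Z-\mu)^\nu$. It is therefore an isometry from the real space $L_2(\mathcal N(\mu,I))$ onto the real entire functions of finite norm. Since the Gaussian location family is complete, the estimator corresponding to $G$ is the same for all $\mu$ with $\|G\|_\mu<\infty$.

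\begin{DEFINITION}
Let $f$ be a real entire function and $s(z)=(z,f(z))$. The \emph{Gaussian model of $f$} is given by $X=(X_1,X_2)\sim\mathcal N(s(\theta),I_2)$, $\theta\in\Theta$. Its cost is denoted $c_f$.
\end{DEFINITION}

This model is regular, because $\EE_a[(d\PP_\theta/d\PP_a)^q]=e^{q(q-1)|s(\theta)-s(a)|^2/2}$. For scalar $g$ the previous facts give
\begin{equation}\label{eq:COST}
c_f(g,A)=\inf\Bigl\{\sup_{a\in A}\|G\|_{s(a)}:\ G\text{ real entire},\ G\circ s=g\text{ on }\Theta\Bigr\}.
\end{equation}
For $q\in\CC$ define $e_q(z)=e^{\bar qz-|q|^2/2}$. Then $e_q^*=e_{\bar q}$ and
\begin{equation}\label{eq:PEAK}
|e_q(z)|=e^{|z|^2/2-|z-q|^2/2}.
\end{equation}

\begin{LEMMA}\label{lemma:ELEM}
Let $a\in\R$, and let $U$ be entire on $\CC$.
\begin{enumerate}
\item $\|e_qU\|_a=e^{a\RE q}\,\|U(q+a+\cdot)\|_0$.
\item If $U(p)=0$, then $\|U/(z-p)\|_a\le\|U\|_a$.
\item If $G$ is entire on $\CC^2$ and $G\circ s=0$ on $\Theta$, then $G(z,w)=(w-f(z))R(z,w)$ with $R$ entire.
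\end{enumerate}
\end{LEMMA}
\begin{proof}
1) Use (\ref{eq:PEAK}) and substitute $z=q+a+v$ in the integral.

2) Write $U=e_{p-a}V$. By item 1, the claim is $\|V(p+z)/z\|_0\le\|V(p+z)\|_0$. This follows from the orthogonality of the monomials and $(n-1)!\le n!$.

3) By the identity theorem $G\circ s=0$ on $\CC$. Take
$R(z,w)=\int_0^1\partial_wG\bigl(z,f(z)+u(w-f(z))\bigr)\,du$.
\end{proof}

\begin{LEMMA}\label{lemma:STABLE}
If $c_f(g,[t])>L$ for all $t$ in a core $\CJ$, then the same holds for all pairs $(\tilde f,\tilde g)$ that are sufficiently close to $(f,g)$, uniformly on $\Theta$.
\end{LEMMA}
\begin{proof}
Otherwise there are $f_n\to f$ and $g_n\to g$ uniformly on $\Theta$, points $t^n\to t$ in $\CJ$, and real entire $G_n$, with $G_n\circ s_n=g_n$ and $\|G_n\|_{s_n(t^n_i)}\le L+1/n$ for all $i$. Here $s_n(z)=(z,f_n(z))$. By (\ref{eq:POINT}) and Montel's theorem, a subsequence of the $G_n$ converges locally uniformly to some $G$. Then $G\circ s=g$, and $\|G\|_{s(t_i)}\le L$ by Fatou's lemma, which contradicts (\ref{eq:COST}).
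\end{proof}

\section{An example in closed form}\label{sec:EX}

\begin{THEOREM}\label{theo:EX}
Consider the Gaussian model of $f(z)=\sin(z^2/2)$, and let $g(z)=f(z)/z$. The Barankin bound for $g$ is bounded on $\Theta$, but no unbiased estimator has finite variance at two different points.
\end{THEOREM}
\begin{proof}
The Taylor series and $4^{-n}\binom{2n}{n}\sim(\pi n)^{-1/2}$ give
\[
\|f\|_0^2=\sum_{n\text{ odd}}\frac1{4^n}\binom{2n}{n}=\infty,\qquad
\|g\|_0^2=\sum_{n\text{ odd}}\frac1{2n\,4^n}\binom{2n}{n}<\infty .
\]
For $a\in\Theta$ define
\[
G_a(z,w)=e^{-az}g(z)+w\,\frac{1-e^{-az}}{z}=e^{-az}g(z)+w\int_0^ae^{-uz}\,du .
\]
Then $G_a\circ s=g$. By Lemma \ref{lemma:ELEM},
\begin{equation}\label{eq:SHIFT}
\|e^{-az}U\|_a=e^{-a^2/2}\|U\|_0
\end{equation}
for every entire $U$, and $\|e^{-uz}\|_a=e^{u^2/2-au}\le1$ for $0\le u\le a$. Also $\|w\|_{f(a)}^2=1+f(a)^2\le2$. Hence $\|G_a\|_{s(a)}\le\|g\|_0+\sqrt2$, and the Barankin bound is bounded.

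Now let $G\circ s=g$ and $\|G\|_{s(a)}<\infty$. By Lemma \ref{lemma:ELEM}, $G-G_a=(w-f(z))R(z,w)$. Applying (\ref{eq:POINT}) in the variable $w$ at $w=0$, and integrating in $z$, we obtain $\|f\,R(\cdot,0)\|_a<\infty$. By (\ref{eq:SHIFT}), $\|f\,e^{az}R(\cdot,0)\|_0<\infty$. Appendix Lemma \ref{lemma:PL} shows that $e^{az}R(z,0)$ is constant, and the constant is zero because $\|f\|_0=\infty$. So $G(z,0)=e^{-az}g(z)$. For a given $G$ this holds for at most one $a$.
\end{proof}

\begin{OBSERVATION}
Two noise dimensions are needed. If $X\sim\mathcal N(s(\theta),1)$ with $s$ continuous and not constant, then $G\circ s=g$ determines the entire function $G$. So all the locally best estimators coincide.
\end{OBSERVATION}

\section{Lower bound on a cube}\label{sec:LB}

\subsection{The Theorem}

Let $\FE$ be the Fr\'echet space of the real entire functions for which all the norms
\[
|f|_M=\sup_{z\in\CC}|f(z)|\,e^{M|z|-|z|^2/2},\qquad M=1,2,\dots,
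\]
are finite. The polynomials are dense in $\FE$. Indeed, for $n\ge1$, Cauchy's estimate on $|z|=\sqrt n$ bounds the $n$-th Taylor coefficient of $f$ by $|f|_{M+1}\,n^{-n/2}e^{n/2-(M+1)\sqrt n}$, while $|z^n|_M\le n^{n/2}e^{-n/2+M\sqrt n+M^2/2}$. So the Taylor series converges in each norm. For a fixed $\kappa>0$ define the non-empty open set
\[
\FV=\{f\in\FE:\ \kappa<f''<2\kappa\text{ on }\Theta\}.
\]

\begin{DEFINITION}
The function $f$ \emph{separates} the cube $\CI$ \emph{at level} $L$ if there is a real entire function $h$ with $c_f(h,\Theta)<\infty$ such that
\[
c_f(h,K_j)<1\quad\text{for }1\le j\le k,\qquad c_f(h,[t])>L\quad\forall\,t\in\CJ .
\]
\end{DEFINITION}

\begin{THEOREM}\label{theo:CUBE}
The functions that separate every cube at every level contain a dense $G_\delta$ subset of $\FV$.
\end{THEOREM}

As in Section \ref{sec:EX}, the freedom in the choice of an estimator will be an entire multiplier with a prescribed value at one point. Such a multiplier can be made small on any chosen proper arc of a contour around that point, but its geometric mean on the contour cannot be reduced. This is the principle behind Szeg\H{o}'s extremal theorem, \cite{GS}. The contour will be chosen so that the geometric mean detects whether a set enters the core.

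\subsection{Proof of the lower bound}

Fix a cube $\CI$, a level $L$, a polynomial $f_0\in\FV$, and $M\ge1$. We construct $f_r\in\FE$, for large integers $r$, such that $|f_r-f_0|_M\to0$ and every $f$ in some neighborhood of $f_r$ separates $\CI$ at level $L$. The norms increase with $M$ and the polynomials are dense. So the separating functions have dense interior in $\FV$, and the theorem follows from Baire's theorem.

Below, $C$ denotes constants that may change from line to line. They do not depend on $r$, nor on the running points $a,t,\zeta$.

\subsubsection{Choice of the contour}

For a non-empty compact $A\subseteq\Theta$ define
\[
H_A(\zeta)=\max_{a\in A}\bigl(a\RE\zeta-f_0(a)\bigr).
\]
This is a $1$-Lipschitz function of $\RE\zeta$, and $H_A\le H_\Theta$. Put $x_j=f_0'(b_j)$. By convexity and Taylor's formula, for all $a\in\Theta$,
\[
\tfrac\kappa2(a-b_j)^2\le H_\Theta(x_j)-\bigl(ax_j-f_0(a)\bigr)\le\kappa(a-b_j)^2 .
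\]
Hence, for each $j$ and each $t\in\CJ$,
\[
\frac1k\sum_{i=1}^k(H_\Theta-H_{K_j})(x_i)\ge\frac{\kappa\rho^2}{2k}
>\frac{\kappa\rho^2}{4k^2}\ge\frac1k\sum_{i=1}^k(H_\Theta-H_{[t]})(x_i).
\]
Apply Appendix Lemma \ref{lemma:MAP} to $x_1,\dots,x_k$, with an error smaller than half this gap. It gives a conformal map $\phi$ of the closed unit disc into the open upper half-plane. Let $\Gamma$ be the image of the unit circle, $\omega$ the image of its uniform probability measure, and $\lambda=\phi(0)$. There are numbers $\alpha<\beta<\beta'$ with
\begin{equation}\label{eq:GAP}
\int H_{K_j}\,d\omega<\alpha\quad\forall j,\qquad\int H_{[t]}\,d\omega\ge\beta'\quad\forall\,t\in\CJ .
\end{equation}
Let $\Gamma^*$ be the complex conjugate of $\Gamma$. Put $\Sigma=\Gamma\cup\Gamma^*\cup\{0\}$ and $N=1+M\max_\Gamma|\zeta|$. Define on $\Sigma$ the positive continuous functions
\[
m_j=e^{\alpha-H_{K_j}}\ \text{ on }\Gamma,\qquad m_j=e^{\alpha-N-H_\Theta}\ \text{ on }\Gamma^*\cup\{0\}.
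\]
By (\ref{eq:GAP}) and Appendix Lemma \ref{lemma:RUNGE}, there are polynomials $Q_j$ with $Q_j(\lambda)=1$ and $|Q_j|\le m_j$ on $\Sigma$. Since $m_j$ is bounded away from zero, $|Q_j^{(i)}|\le C^im_j$ on $\Sigma$ for all $i\ge0$. Put $p=r\lambda$ and $E_j(z)=Q_j(z/r)^r$. Then $E_j(p)=1$, and Taylor's formula for $Q_j$ gives
\begin{equation}\label{eq:EJ}
|E_j(r\zeta+y)|\le m_j(\zeta)^re^{C|y|}\qquad\forall\,\zeta\in\Sigma,\ y\in\CC .
\end{equation}

\subsubsection{Perturbation of the signal}

Let $\zeta_l=\phi(e^{2\pi il/r})$ for $1\le l\le r$. For complex numbers $\xi_l$ of modulus one define
\[
f_r=f_0+e^{-Nr}\sum_{l=1}^r\bigl(\xi_l\,e_{r\zeta_l}+\bar\xi_l\,e_{r\bar\zeta_l}\bigr)\in\FE .
\]
By (\ref{eq:PEAK}), $|e_q|_M\le e^{M|q|+M^2/2}$, so that $|f_r-f_0|_M\le Cre^{-r}$. In particular,
\begin{equation}\label{eq:CLOSE}
r\,|f_r-f_0|\le C\quad\text{on }\Theta .
\end{equation}
Since $0\notin\Gamma^*$ and $\lambda\notin\Sigma$, (\ref{eq:PEAK}) also gives a constant $c_0>0$ such that, for large $r$,
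\begin{align}
|r+f_r(z)|&\le3r\,e^{-Nr+|z|^2/2}\qquad\forall\,z\in r\Gamma^*,\label{eq:UP}\\
\bigl(r+|f_r(p)|\bigr)e^{-|p|^2/2}&\le e^{-c_0r^2}.\label{eq:TINY}
\end{align}
These bounds hold for any $\xi_l$. We choose the $\xi_l$ so that, in addition,
\begin{equation}\label{eq:LOG}
\int\log|r+f_r(r\zeta)|\,d\omega(\zeta)\ge-Nr+\frac{r^2}2\int|\zeta|^2\,d\omega(\zeta)-C .
\end{equation}
To see that this is possible, take the $\xi_l$ independent and uniform on the unit circle. Given $\zeta\in\Gamma$, choose $l$ with $r|\zeta-\zeta_l|\le C$. When the other variables are fixed, $\xi_l\,(r+f_r(r\zeta))$ is a quadratic polynomial in $\xi_l$, with leading coefficient $e^{-Nr}e_{r\zeta_l}(r\zeta)$. By Jensen's formula, the mean of its log modulus is at least the log modulus of that coefficient, which is at least $-Nr+r^2|\zeta|^2/2-C$. For fixed $r$ the integrand is bounded above, so we may integrate in $\zeta$ and exchange the integrals. Thus (\ref{eq:LOG}) holds on average, and hence for some choice.

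\subsubsection{The estimators and their upper bound}

Put $T=e^{-|p|^2/2}e_p$, so that $T(p)=1$. For any $f\in\FE$ define
\begin{equation}\label{eq:GJ}
G_j^f(z,w)=e^{Nr}e_{-r}(w)\,\frac{(w-f(z))E_j(z)-(w-f(p))T(z)}{z-p}.
\end{equation}
The numerator vanishes at $z=p$, so $G_j^f$ is entire. Its restriction to the curve,
\[
u^f(z)=G_j^f(z,f(z))=-e^{Nr}e_{-r}(f(z))\,T(z)\,\frac{f(z)-f(p)}{z-p},
\]
\emph{does not depend on $j$}. Hence the $k$ real entire functions $G_j^f+(G_j^f)^*$ all restrict to $h^f=u^f+(u^f)^*$.

By Lemma \ref{lemma:ELEM}, for real $b$ we have $\|e_{-r}\|_b=e^{-rb}$ and $\|w\,e_{-r}\|_b\le(r+1+|b|)e^{-rb}$. Write the numerator in (\ref{eq:GJ}) as $w(E_j-T)-(fE_j-f(p)T)$. Both brackets vanish at $p$, so item 2 of that lemma gives
\begin{align}
\|G_j^f\|_{s(a)}\le e^{Nr-rf(a)}\Bigl\{&\bigl(r+1+|f(a)|\bigr)\bigl(\|E_j\|_a+\|T\|_a\bigr)\nonumber\\
&+\|fE_j\|_a+|f(p)|\,\|T\|_a\Bigr\}.\label{eq:NORM}
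\end{align}
For $U\in\FE$ and $a\in\Theta$ we have $\|UE_j\|_a^2\le|U|_2^2\,\pi^{-1}\int|E_j|^2e^{-2|z|}dz$. So, for fixed $r$, the right side of (\ref{eq:NORM}) is bounded on $\Theta$, and it is continuous in $f\in\FE$ uniformly in $a$. In particular $c_f(h^f,\Theta)<\infty$.

Now let $f=f_r$ and $a\in K_j$, so that $a\RE\zeta-f_0(a)\le H_{K_j}(\zeta)\le H_\Theta(\zeta)$. Lemma \ref{lemma:ELEM} and (\ref{eq:EJ}) give, for $\zeta\in\Gamma\cup\Gamma^*$,
\[
\|e_{r\zeta}E_j\|_a\le Ce^{ra\RE\zeta}m_j(\zeta)^r\le Ce^{r(\alpha+f_0(a))},
\]
and, using $\zeta=0$,
\[
\|E_j\|_a+\|f_0E_j\|_a\le Cm_j(0)^r\le Ce^{r(\alpha-N+f_0(a))}.
\]
Therefore $\|f_rE_j\|_a\le Cre^{r(\alpha-N+f_0(a))}$. Since $\|T\|_a=e^{-|p|^2/2+a\RE p}$, (\ref{eq:TINY}) shows that the terms with $T$ contribute at most $e^{Cr-c_0r^2}$ to (\ref{eq:NORM}). Using (\ref{eq:CLOSE}), we conclude:
\begin{equation}\label{eq:UPPER}
\text{for $f=f_r$ and $a\in K_j$, the right side of (\ref{eq:NORM}) is at most }Cre^{\alpha r}.
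\end{equation}

\subsubsection{Lower bound for an arbitrary estimator}

Let $f=f_r$ and omit the superscript $f$. We show that, for large $r$,
\begin{equation}\label{eq:LOWER}
c_f(h,[t])\ge e^{\beta r}\qquad\forall\,t\in\CJ .
\end{equation}
If not, there are $t\in\CJ$ and an entire $F$ with $F\circ s=h$ and $\|F\|_{s(t_i)}\le e^{\beta r}$ for all $i$. For $\zeta\in\Gamma$ put
\[
Z=(r\zeta,-r),\qquad W(\zeta)=\tfrac12r^2|\zeta|^2+r\beta-rH_{[t]}(\zeta).
\]
We have
\[
\tfrac12|Z-s(a)|^2=\tfrac12r^2|\zeta|^2+\tfrac12r^2-r\bigl(a\RE\zeta-f(a)\bigr)+\tfrac12|s(a)|^2 .
\]
Apply (\ref{eq:POINT}) at the point $a\in[t]$ that attains $H_{[t]}(\zeta)$. With (\ref{eq:CLOSE}) this gives $|F(Z)|\le Ce^{r^2/2+W(\zeta)}$.

Next we bound $|G_1^*(Z)|=|G_1(r\bar\zeta,-r)|$. By (\ref{eq:PEAK}) and (\ref{eq:TINY}),
\begin{equation}\label{eq:TT}
|(r+f(p))T(z)|\le e^{-c_0r^2+|z|^2/2}\qquad\forall\,z\in\CC .
\end{equation}
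Also $e_{-r}(-r)=e^{r^2/2}$, and $|r\bar\zeta-p|\ge1$ for large $r$. So (\ref{eq:GJ}), (\ref{eq:EJ}) and (\ref{eq:UP}) give
\[
|G_1^*(Z)|\le e^{r^2/2+r^2|\zeta|^2/2}\bigl(3r\,m_1(\bar\zeta)^r+e^{Nr-c_0r^2}\bigr)\le Ce^{r^2/2+W(\zeta)},
\]
because $m_1(\bar\zeta)\le e^{\alpha-H_{[t]}(\zeta)}$ and $\alpha<\beta$. Thus $G=F-G_1^*$ satisfies
\begin{equation}\label{eq:GB}
|G(r\zeta,-r)|\le Ce^{r^2/2+W(\zeta)}\qquad\forall\,\zeta\in\Gamma .
\end{equation}

Since $G\circ s=u=G_1\circ s$, Lemma \ref{lemma:ELEM} gives $G=G_1+(w-f(z))R$ with $R$ entire. Define the entire function
\[
E(z)=E_1(z)+(z-p)e^{-Nr-r^2/2}R(z,-r),\qquad\text{so that } E(p)=1 .
\]
Setting $w=-r$ and using (\ref{eq:GJ}), we obtain the identity
\[
(r+f(z))E(z)=(r+f(p))T(z)-(z-p)e^{-Nr-r^2/2}G(z,-r).
\]
By (\ref{eq:TT}) and (\ref{eq:GB}), for $\zeta\in\Gamma$,
\[
\log|r+f(r\zeta)|+\log|E(r\zeta)|\le\log(Cr)-Nr+W(\zeta).
\]
Integrate with respect to $\omega$. The function $\log|E(r\phi(\cdot))|$ is subharmonic, so $\int\log|E(r\zeta)|\,d\omega\ge\log|E(p)|=0$. By (\ref{eq:LOG}), the terms $-Nr$ and the terms in $r^2$ cancel. With (\ref{eq:GAP}) there remains
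\[
-C\le\log(Cr)-r(\beta'-\beta).
\]
This is false for all large $r$, independently of $t$ and $F$. Hence (\ref{eq:LOWER}) holds.

\subsubsection{Passage to a neighborhood}

Fix $\gamma$ with $\alpha<\gamma<\beta$, and take $r$ large. By (\ref{eq:UPPER}) and (\ref{eq:LOWER}), the function $e^{-\gamma r}h^f$ shows that $f=f_r$ separates $\CI$ at level $L$. Now keep $r$ fixed and let $f$ vary near $f_r$ in $\FE$. The upper bounds persist by the continuity of the right side of (\ref{eq:NORM}). The lower bounds persist by Lemma \ref{lemma:STABLE}, since $h^f\to h^{f_r}$ uniformly on $\Theta$ as $f\to f_r$. This proves Theorem \ref{theo:CUBE}. \qed

\section{Problems with a prescribed pattern}\label{sec:MAIN}

In this section $\CI_1,\CI_2,\dots$ is a sequence of cubes, with dimensions $k_m$, cores $\CJ_m$, and sets $J_{m,j}$, $K_{m,j}$.

\subsection{One observation in Gaussian noise}

\begin{THEOREM}\label{theo:GAUSS}
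For each $\epsilon>0$ there is a real entire $f$, with $|f|,|f'|,|f''|<\epsilon$ on $\Theta$, that has the following property. For every sequence of cubes there is a real entire $g$, with $|g'-1|<\epsilon$ on $\Theta$, such that the Gaussian model of $f$ with the function $g$ follows the sequence with accuracy $\epsilon$.
\end{THEOREM}
\begin{proof}
Take $0<\delta<\min(\epsilon,1)$ with $(1+\delta)^2(1+\delta^2)\le(1+\epsilon)(1-\delta)^2$, and put $\kappa=\delta/2$. Theorem \ref{theo:CUBE} gives an $f\in\FV$, close to $3\kappa z^2/4$, that separates every cube at every level and has $|f|,|f'|,|f''|<\delta$ on $\Theta$.

Let $g_0(z)=z$, which is estimated by $X_1$. Suppose that $g_{m-1}$ is given, with $c_f(g_{m-1},\Theta)<\infty$. For any $\delta_m>0$, scaling a separating function gives a real entire $h_m$ with $c_f(h_m,\Theta)<\infty$ and
\[
c_f(h_m,K_{m,j})<\delta_m\quad\forall j,\qquad
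c_f(h_m,[t])>m+c_f(g_{m-1},\Theta)\quad\forall\,t\in\CJ_m .
\]
Put $g_m=g_{m-1}+h_m$. By subadditivity, $c_f(g_m,[t])>m$ on $\CJ_m$. By Lemma \ref{lemma:STABLE} there is $\eta_m>0$ such that this inequality holds for every function within $\eta_m$ of $g_m$ on $\Theta$.

By (\ref{eq:POINT}), (\ref{eq:COST}) and the identity theorem, $|h_m(z)|\le\delta_m\max_{a\in\Theta}e^{|s(z)-s(a)|^2/2}$ for all $z\in\CC$. So at step $m$ we may choose $\delta_m\le2^{-m}\delta$ so small that
\[
|h_m(z)|\le2^{-m}\min(\delta,\eta_1,\dots,\eta_{m-1})\qquad\text{for }|z|\le m+1 .
\]
Then $g=g_0+\sum_mh_m$ is entire, and $|g'-1|\le\delta$ on $\Theta$ by Cauchy's estimate. Also $|g-g_m|\le\eta_m$ on $\Theta$. Hence $c_f(g,A)>m$ whenever $A$ enters $\CJ_m$, which gives (b) of Definition \ref{def:FOLLOW}.

Let $A$ enter finitely many cubes. If $A$ does not enter $\CI_m$, then $A\subseteq K_{m,j}$ for some $j$, and we take an unbiased estimator $\psi_m$ of $h_m$ with second moment at most $\delta_m^2$ on $A$. For the remaining $m$ take $\psi_m$ with bounded second moment on $\Theta$. By Observation \ref{obs:SUM}, $X_1+\sum_m\psi_m$ is unbiased for $g$, and (a) follows. If $A$ enters no cube, its variance on $A$ is at most $(1+\delta)^2$. Since $\CR=g'^2/(1+f'^2)\ge(1-\delta)^2/(1+\delta^2)$, (c) follows.
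\end{proof}

\subsection{Repeated observations}

\begin{OBSERVATION}
In Gaussian noise the phenomenon disappears with a second observation. By scaling, for noise covariance $\sigma^2I$ the weight in the norm becomes $e^{-|Z-\mu|^2/\sigma^2}$. If $\sigma<1$, (\ref{eq:POINT}) shows that a function with one finite norm for unit noise has all these norms finite. The next theorem shows that in general no sample size is enough.
\end{OBSERVATION}

\begin{THEOREM}\label{theo:DISC}
Let $\epsilon>0$ and a sequence of cubes be given. There are a regular model on a countable set, whose point probabilities are polynomials in $\theta$, and a real entire $g$ with $|g'-1|<\epsilon$ on $\Theta$, such that for every $n\ge1$ the problem with $n$ independent observations follows the sequence with accuracy $\epsilon$.
\end{THEOREM}
\begin{proof}
1) \emph{The model.} Let $0<\delta<\min(\epsilon,1/2)$. Put $\delta_m=2^{-m}\delta$ and $\tau_m=(\delta_m^2/(6k_m))^2$. By the Weierstrass theorem there are polynomials $q_{m,j}$ with
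\[
2\tau_m\le q_{m,j}\le1\text{ on }\Theta,\quad q_{m,j}\le3\tau_m\text{ on }K_{m,j},\quad q_{m,j}\ge\tfrac12\text{ on }J_{m,j}.
\]
The sample space has the points $0,1$, of level $0$, and the points $(m,0)$ and $(m,j,\pm)$, $1\le j\le k_m$, of level $m\ge1$. With $w_0=1-\sum_{m\ge1}w_m$, define
\begin{gather*}
p_\theta(1)=w_0\frac{1+\theta}3,\qquad p_\theta(0)=w_0\frac{2-\theta}3,\\
p_\theta(m,j,\pm)=\frac{w_m}{4k_m}\bigl(q_{m,j}(\theta)\pm\tau_m\ell_m(\theta)\bigr),\quad
p_\theta(m,0)=w_m-\frac{w_m}{2k_m}\sum_jq_{m,j}(\theta),\\
g(\theta)=\theta+\sum_m\eta_m\ell_m(\theta),\qquad\eta_m=w_m^{1/2}\tau_m^{3/4},\qquad\sigma_m=w_m\tau_m^2 .
\end{gather*}
Here $\ell_m$ and $w_m$ are chosen recursively. Let $D_m\ge1$ be the largest degree among the $q_{m,j}$ and the probabilities of the levels below $m$. Let $\ell_m$ be the Chebyshev polynomial for the interval $\Theta$ of degree $mD_m+1$, with $\max_\Theta|\ell_m|=1$. These degrees increase strictly. Then take $w_m>0$ so small that:
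\begin{itemize}
\item $w_m\le\tau_m^{m+3}$, and $w_m/\tau_m\le\sigma_{m-1}/2$ if $m\ge2$;
\item $\eta_m|\ell_m(z)|\le\delta_m$ for $|z|\le m+1$;
\item level $m$ contributes at most $\delta_m$ to the Fisher information $\sum_x(\partial_\theta p_\theta(x))^2/p_\theta(x)$ on $\Theta$.
\end{itemize}
The last condition can be met because that contribution is proportional to $w_m$. It follows that $g$ is entire, $|g'-1|\le\delta$ on $\Theta$, and $w_0\ge1-\delta$. Level $m$ has mass $w_m$, and
\begin{equation}\label{eq:PB}
\frac{w_m\tau_m}{4k_m}\le p_\theta(m,j,\pm)\le\frac{w_m}{2k_m},\qquad\frac{w_m}2\le p_\theta(m,0)\le w_m .
\end{equation}
The likelihood ratios are at most $2$ on level $0$ and at most $2/\tau_m$ on level $m$. As $w_m\le\tau_m^{m+3}$, all their moments are bounded. Continuity in total variation follows from Scheff\'e's lemma, and $p_\theta(1)$ determines $\theta$. So the model is regular.

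2) \emph{Upper bounds.} Put $V(\theta)=(1+\theta)(2-\theta)\in[2,9/4]$. Let $\psi_0$ equal $2/w_0$ at $1$, $-1/w_0$ at $0$, and zero elsewhere. It has mean $\theta$ and variance $(2+\theta)/w_0-\theta^2\le V(\theta)+6\delta$. Let $\psi_{m,j}$ equal $\pm2k_m\eta_m/(w_m\tau_m)$ at $(m,j,\pm)$, and zero elsewhere. Then
\[
\EE_\theta\psi_{m,j}=\eta_m\ell_m(\theta),\qquad\EE_\theta\psi_{m,j}^2=2k_m\tau_m^{-1/2}q_{m,j}(\theta),
\]
and the second moment is at most $\delta_m^2$ on $K_{m,j}$.

Let $A$ enter finitely many cubes. Choose $j(m)$ with $A\subseteq K_{m,j(m)}$ whenever possible, and $j(m)=1$ otherwise. Average $\psi_0+\sum_m\psi_{m,j(m)}$ over the $n$ observations. By Observation \ref{obs:SUM} this gives (a). If $A$ enters no cube, the variance on $A$ is at most $(\sqrt{V+6\delta}+\delta)^2/n$. The information in one observation is at most $1/V+\delta$, so $\CR\ge(1-\delta)^2/(n(1/V+\delta))$. Hence (c) holds for all $n$ if $\delta$ is small enough.

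3) \emph{Lower bounds.} For a sample point $x$ put $u(x)=\sup_\theta p_\theta(x)^2/\inf_\theta p_\theta(x)$, and let $U_m$ be the sum of $u$ over level $m$. Then $U_0\le8/3$, and $U_m\le3w_m/\tau_m$ for $m\ge1$ by (\ref{eq:PB}). The choice of the $w_m$ gives, for $m\ge1$,
\begin{equation}\label{eq:UU}
U_m^2\le9\sigma_m,\qquad\sum_{l>m}U_l\le3\sigma_m,\qquad\sum_{l\ge0}U_l\le3 .
\end{equation}
Fix $n$, $m\ge n$ and $t\in\CJ_m$. Let $\nu$ be the arcsine distribution on $\Theta$. Then $\int\ell_m^2\,d\nu=1/2$, and $\ell_m$ is $\nu$-orthogonal to the polynomials of degree at most $mD_m$. For $\mathbf x=(x_1,\dots,x_n)$ define
\[
p_\theta(\mathbf x)=\prod_ip_\theta(x_i),\quad\bar p(\mathbf x)=\frac1{k_m}\sum_jp_{t_j}(\mathbf x),\quad v(\mathbf x)=\int p_\theta(\mathbf x)\ell_m(\theta)\,d\nu(\theta).
\]
We bound $\sum v^2/\bar p$ by considering three cases.
\begin{itemize}
\item If all the $x_i$ have level below $m$, or if one is $(m,0)$ and the others have level below $m$, then $v(\mathbf x)=0$ by orthogonality.
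\item Let one coordinate be $(m,j,\pm)$ and the others have level below $m$. The term with $q_{m,j}$ is orthogonal to $\ell_m$. Writing $\prod'$ for the product over the other coordinates, and keeping only $t_j$ in $\bar p$,
\[
|v(\mathbf x)|\le\frac{w_m\tau_m}{4k_m}{\prod}'\sup_\theta p_\theta(x_i),\qquad
\bar p(\mathbf x)\ge\frac{w_m}{16k_m^2}{\prod}'\inf_\theta p_\theta(x_i).
\]
So $v^2/\bar p\le\sigma_m\prod'u(x_i)$, and these points contribute at most $2nk_m3^{n-1}\sigma_m$.
\item Otherwise two coordinates have level $m$, or one has level above $m$. Since always $v^2/\bar p\le\prod_iu(x_i)$, (\ref{eq:UU}) bounds the contribution by $(n^2+n)3^n\sigma_m$.
\end{itemize}
Altogether $\sum v^2/\bar p\le3^{n+1}n^2k_m\sigma_m$.

Let $\psi$ be unbiased with finite second moment on $[t]$. Then $\sum|\psi|\sup_\theta p_\theta\le3^{n/2}(\sum\psi^2\bar p)^{1/2}<\infty$, so Fubini's theorem gives $\sum\psi v=\int g\ell_m\,d\nu=\eta_m/2$. By the Cauchy-Schwarz inequality,
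\[
\max_j\EE_{t_j}\psi^2\ge\sum\psi^2\bar p\ge\frac{\eta_m^2/4}{3^{n+1}n^2k_m\sigma_m}=\frac1{2\cdot3^nn^2\delta_m^2}.
\]
The right side tends to infinity with $m$, which proves (b).
\end{proof}

\subsection{Main Theorem}

The previous results together solve the Main Problem.

\begin{THEOREM}[Main Theorem]\label{theo:MAIN}
Let $0<\epsilon<1$, and let $f$ be the function of Theorem \ref{theo:GAUSS}. For a family $\FA$ of non-empty finite subsets of $\Theta$, the following are equivalent:
\begin{enumerate}
\item $\FA$ is admissible.
\item $\FA$ is the pattern of a scalar or vector function in some regular model.
\item $\FA$ is the pattern, in the Gaussian model of $f$, of a real entire $g$ with $|g'-1|<\epsilon$ on $\Theta$.
\item There are a regular model on a countable set, with polynomial probabilities, and a real entire $g$ with $|g'-1|<\epsilon$ on $\Theta$, whose pattern is $\FA$ for every sample size.
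\end{enumerate}
If $\FA$ is closed and hereditary, the problems in 3) and 4) may be chosen so that each $A\in\FA$ has an unbiased estimator with variance at most $(1+\epsilon)\CR(a)$ at all $a\in A$.
\end{THEOREM}
\begin{proof}
Each of 3) and 4) implies 2), and 2) $\Rightarrow$ 1) is Lemma \ref{lemma:NEC}. For 1) $\Rightarrow$ 3), 1) $\Rightarrow$ 4), and the last assertion, apply Theorems \ref{theo:GAUSS} and \ref{theo:DISC} to the cubes of Lemma \ref{lemma:COVER}, item 1.
\end{proof}

Since $g'>0$, the function $g$ may itself be taken as the parameter. Each of the following corollaries holds in the Gaussian model of $f$, and also in a discrete model for all sample sizes at once.

\begin{COROLLARY}
For every $k\ge1$ there is a problem in which, given any $k$ parameter values, one unbiased estimator has variance at most $(1+\epsilon)\CR$ at all of them, while no unbiased estimator has finite variance at $k+1$ different values.
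\end{COROLLARY}
\begin{proof}
The non-empty sets with at most $k$ points form a closed hereditary family.
\end{proof}

\begin{COROLLARY}
The set on which the Barankin bound is finite can be any $F_\sigma$ subset of $\Theta$, for example the rationals, and it is always an $F_\sigma$ set.
\end{COROLLARY}
\begin{proof}
The singletons of an $F_\sigma$ set form an admissible family. Conversely, the singletons of an admissible family make up an $F_\sigma$ set.
\end{proof}

Finally, even all the finite sets together do not give a global estimator.

\begin{COROLLARY}
There is a problem in which $B\le(1+\epsilon)\CR$ on $\Theta$ and every non-empty finite set belongs to the pattern, while every unbiased estimator has infinite variance outside a countable set.
\end{COROLLARY}
\begin{proof}
Apply Theorems \ref{theo:GAUSS} and \ref{theo:DISC} to the cubes of Lemma \ref{lemma:COVER}, item 2. Conditions (c) and (a) give the first two claims. If $\psi$ is unbiased, condition (b) shows that $\{a:\EE_a\psi^2\le L\}$ is finite for every $L$.
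\end{proof}

\appendix
\section{APPENDIX}

The first lemma is essentially the uniqueness property in the example of \cite{ALS}. A short proof is included.

\begin{LEMMA}\label{lemma:PL}
If $R$ is entire and $\|R(z)\sin(z^2/2)\|_0<\infty$, then $R$ is constant.
\end{LEMMA}
\begin{proof}
By (\ref{eq:POINT}), $R$ is a quotient of entire functions of order at most $2$, so it has order at most $2$. For $z=x+iy$ with $|xy|\ge1$ we have $|\sin(z^2/2)|\ge\sinh|xy|\ge e^{|xy|}/4$. With (\ref{eq:POINT}), this gives a constant $C$ such that
\[
|R(z)|\le Ce^{(|x|-|y|)^2/2}\qquad\text{for }|x|/2\le|y|\le2|x| .
\]
Let $0<\delta\le1/6$ and $\tau=(1-2\delta)/(1+2\delta)\ge1/2$. For $\tau x\le|y|\le x$ we have $(x-|y|)^2/2\le\delta(x^2-y^2)$, so $|R(z)e^{-\delta z^2}|\le C$. The sector $|y|\le\tau x$ has opening less than $\pi/2$, so the Phragm\'en-Lindel\"of theorem gives the same bound inside it. Letting $\delta\to0$, $|R|\le C$ for $|y|\le x$. The function $R(iz)$ also satisfies the hypothesis, so $R$ is bounded in the other three sectors as well. Liouville's theorem completes the proof.
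\end{proof}

The next lemma is a smooth approximate form of the embedding in \cite{GROSS}.

\begin{LEMMA}\label{lemma:MAP}
Let $x_1,\dots,x_k\in\R$ and $\delta>0$. There is a function $\phi$, holomorphic and injective near the closed unit disc and with positive imaginary part there, such that every $1$-Lipschitz $H:\R\to\R$ satisfies
\[
\Bigl|\frac1{2\pi}\int_0^{2\pi}H(\RE\phi(e^{iu}))\,du-\frac1k\sum_jH(x_j)\Bigr|<\delta .
\]
\end{LEMMA}
\begin{proof}
Take a non-decreasing step function $S$ on $[-1,1]$ such that, for uniform $u$, $S(\cos u)$ has the empirical distribution of the $x_j$. Its Bernstein polynomials are non-decreasing, and they converge boundedly to $S$ away from the jumps. Adding a small multiple of the identity to one of them gives a polynomial $q$ with $q'>0$ on $[-1,1]$ such that the mean of $|q(\cos u)-S(\cos u)|$ is less than $\delta/2$.

Let $\phi_0$ be the real polynomial with $\RE\phi_0(e^{iu})=q(\cos u)$. Differentiating, and using $1-e^{2iu}=-2ie^{iu}\sin u$,
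\[
\RE\bigl[(1-\xi^2)\phi_0'(\xi)\bigr]=2\sin^2u\;q'(\cos u)\qquad\text{for }\xi=e^{iu}.
\]
By the minimum principle the left side is positive in the open disc. The map $\tanh$ sends the convex strip $|\IM z|<\pi/4$ conformally onto the disc, and the derivative of $\phi_0\circ\tanh$ has positive real part. Integration along segments shows that $\phi_0\circ\tanh$ is injective, and hence so is $\phi_0$ on the open disc. Take $\phi(\xi)=\phi_0(\tau\xi)+iY$, with $\tau<1$ close to $1$ and $Y$ large.
\end{proof}

\begin{LEMMA}\label{lemma:RUNGE}
Let $\phi$ be as in Lemma \ref{lemma:MAP}, with $\omega,\lambda,\Sigma$ as in Section \ref{sec:LB}. If $m$ is positive and continuous on $\Sigma$ and $\int\log m\,d\omega>0$, then there is a polynomial $Q$ with $Q(\lambda)=1$ and $|Q|\le m$ on $\Sigma$.
\end{LEMMA}
\begin{proof}
Put $\delta=\int\log m\,d\omega$. The function $\log m\circ\phi-\delta$ has mean zero on the unit circle. By Fej\'er's theorem there is a polynomial $P$ with $P(0)=0$ whose real part differs from it by less than $\delta$. So $\RE P<\log m\circ\phi$ on the circle.

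Let $D$ be the image of the closed disc under $\phi$, and $D^*$ its conjugate. Consider the function equal to $\exp(P\circ\phi^{-1})$ near $D$ and to zero near $D^*\cup\{0\}$. It is holomorphic, it equals $1$ at $\lambda$, and its modulus is strictly less than $m$ on $\Sigma$. The set $D\cup D^*\cup\{0\}$ is a disjoint union of two closed Jordan domains and a point, so its complement is connected. By Runge's theorem the function is a uniform limit of polynomials on this set. Divide a sufficiently close polynomial by its value at $\lambda$.
\end{proof}

\end{document}
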